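# Adaptive Inference for High-dimensional Maximin Effects with Many and Possibly Collinear Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximin effect summarizes $L$ heterogeneous regression models by one convex combination of their coefficient vectors. Guo (2020) constructed confidence intervals for its linear contrasts in high dimensions. That theory needs $L$ to be fixed and a certain eigenvalue $\kappa$ not to be too small. We remove both restrictions. With $n$ observations per group, our interval has finite-sample coverage, is computed in polynomial time without knowledge of $\kappa$, and has length of order
$$\Big\{\frac1n\log\Big(1+\frac{L^2}{1+n\kappa^2}\Big)\Big\}^{1/4}.$$
We prove lower bounds for a single coordinate. They match this length up to constants when $L$ is bounded, when no eigenvalue condition is imposed, and when $L$ is slightly larger than $\kappa\sqrt n$ or beyond. In all remaining cases they match it up to a factor smaller than any fixed iterate of the logarithm of $L$.

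KEYWORDS: Maximin effect; covariate shift; adaptive confidence interval; minimax lower bound; nonsmooth functional.

## 1 Introduction

Data collected from many hospitals, studies or environments rarely follow one regression model. A common response is to fit a model in each group and report a summary that predicts well for all of them. We consider the linear models
$$Y^{(l)}=X^{(l)}b^{(l)}+\epsilon^{(l)},\qquad 1\le l\le L,\tag{1}$$
where $L\ge2$, each $b^{(l)}\in\mathbb R^p$ is sparse, and each group has at least $n$ observations. We also observe $N$ unlabelled covariate vectors from a target population with second-moment matrix $\Sigma^{\mathcal Q}$.

Let $\Gamma_{lk}=(b^{(l)})^\top\Sigma^{\mathcal Q}b^{(k)}$ and, for a ridge level $\delta\ge0$, let $A=\Gamma+\delta I$. With $\Delta^L$ the probability simplex, the maximin effect is
$$\beta^*=\sum_{l=1}^L\gamma_l^*b^{(l)},\qquad \gamma^*\in\arg\min_{\gamma\in\Delta^L}\gamma^\top A\gamma .\tag{2}$$
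The vector $\beta^*$ is unique even when $\gamma^*$ is not. The definition is due to Meinshausen and Bühlmann (2015). The target population and the ridge term were added by Guo (2020).

Put $\kappa=\min\{1,\lambda_{\min}(A)\}$. Theorem 4 of Guo (2020) concerns an interval for $x^\top\beta^*$ built from $M$ random perturbations of an estimator of $\Gamma$. For fixed $L$, it gives asymptotic coverage $1-\alpha-\alpha_0$, with a small $\alpha_0>0$, and worst-case length
$$\|x\|_2\,\frac{\sqrt{d_0\log M}}{\kappa\sqrt n},\qquad\text{provided that }\kappa\gg\sqrt{d_0\log M/n}.\tag{3}$$
The variance factor $d_0$ is shown to be bounded when $N\gtrsim\max\{n,p\}$, and the required number of draws grows like $\kappa^{-L(L+1)/2}$. This leaves open what is possible when the groups are numerous or their regression vectors are nearly collinear.

### 1.1 Our results and contribution

Define
$$R=\frac{L}{\sqrt{1+n\kappa^2}},\qquad \psi_n(L,\kappa)=\Big\{\frac{\log(1+R^2)}{n}\Big\}^{1/4}.\tag{4}$$
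The contributions are as follows.

1. We construct an interval with coverage at least $1-\alpha$ in finite samples, for every $\kappa\ge0$ and with $\log L$ allowed to grow like a power of $n$. For $N\gtrsim n$, its length is of order $\|x\|_2\psi_n(L,\kappa)$. The condition $N\gtrsim p$ is not needed (Theorem 1).

2. For every fixed $k$, no valid interval for a single coordinate of $\beta^*$ can improve on $\psi_n(L,\kappa)$ by more than the $k$-fold logarithm of $L$. In several regimes it cannot improve by more than a constant (Theorem 2).

3. The sparsity condition cannot be substantially relaxed. At the largest admissible sparsity, and for large enough $p$, the length is optimal up to constants for $L\lesssim\kappa\sqrt n$ as well (Theorem 3).

The rate takes the following forms.

| Regime | Order of $\psi_n(L,\kappa)$ |
|---|---|
| $L$ bounded | $\min\{(n\kappa)^{-1/2},\,n^{-1/4}\}$ |
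| $L\lesssim\kappa\sqrt n$ | $\{L/(n\kappa)\}^{1/2}$ |
| $\kappa\lesssim n^{-1/2}$, including $\kappa=0$ | $(\log L/n)^{1/4}$ |

For bounded $L$, the factor $1/\kappa$ in (3) thus becomes $1/\sqrt\kappa$. The lower bound also shows that root-$n$ length is impossible once $L\to\infty$, even when $\kappa=1$. We do not know whether the iterated logarithm can always be removed.

### 1.2 Existing literature

Rothenhäusler et al. (2016) gave confidence regions for maximin effects in low dimensions, and also suggested a construction by relaxation. The closest work is Guo (2020). Its journal version (Guo, 2024) obtains parametric length, but to our knowledge still for fixed $L$ and under an eigenvalue condition. Related robust models are studied by Wang et al. (2023), Guo et al. (2025) and Xiong et al. (2026), the last two with perturbation intervals. Fourth-root upper bounds for estimation appear in this literature; see Proposition 1 of Guo et al. (2025). We are not aware of earlier lower bounds on the length of intervals for (2) with growing $L$.

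Our construction uses several known ideas. The estimator of $\Gamma$ modifies that of Guo (2020), with a penalized choice of direction as in Athey et al. (2018). Checking a pilot solution on independent data follows Takatsu and Kuchibhotla (2025), whose confidence sets can be nonconvex. Combining folds that are each correct with probability one half follows Kuchibhotla et al. (2024). Loh and Wainwright (2015) showed that stationary points of nonconvex criteria can be statistically adequate, and Datta and Zou (2017) projected onto positive semidefinite matrices in an entrywise norm. The new step is a convex relaxation that adapts to $\kappa$ and loses no logarithm.

Lower bounds for nonsmooth functionals usually rest on moment matching (Lepski et al., 1999; Cai and Low, 2011; Blanchard et al., 2018). They lie below the plug-in rate by a power of a logarithm. To go further, we use a layered code in the spirit of wiretap coding (Ozarow and Wyner, 1984) and lattice smoothing (Micciancio and Regev, 2007). Its decoder is embedded in (2) through the weak-feedback device of Xie and Seung (2003). Theorem 3 adapts the prior of Cai and Guo (2017).

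**Paper Organization.** Section 2 explains the difficulties, Section 3 gives the method, Section 4 states the theory, and Section 5 concludes. Proofs are in Appendices A and B.

**Notations.** For a vector or matrix $v$, $|v|_r$ is the $r$-th root of the *average* of the $r$-th powers of its absolute entries, and $\|v\|_\infty$ is its largest absolute entry. For a matrix, $\|\cdot\|_2$ is the spectral norm. We write $\bar p=\max\{p,L,n\}$, $n_0=\min\{n,N\}$, and TV for total variation distance. The function $\log^{[k]}$ is the $k$-fold iterate of $z\mapsto\log\max\{z,e\}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n,N,p,s,L,\delta,\kappa$ or $x$.

## 2 Challenges of Inference with Many Groups

When $A$ is nearly singular, the weights $\gamma^*$ cannot be estimated accurately. A contrast, however, only requires accuracy in the seminorm $(d^\top Ad)^{1/2}$. We obtain this accuracy from the optimality condition
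$$(\gamma-\gamma^*)^\top A\gamma^*\ge0\qquad\text{for all }\gamma\in\Delta^L.\tag{5}$$

A second difficulty is that a debiased estimator of $A$ may be indefinite, so inverting (5) gives a nonconvex set. Repairing the estimator in the maximum norm would introduce an unnecessary power of $\log L$. We use averaged norms instead.

**Lemma 1.** *Let $r\ge2$, $\theta,t>0$ and $\Xi(d)=(L\|d\|_2^2)^{1/r}$. If $\|d\|_1,\|d'\|_1\le2$, then for all $v\in\mathbb R^L$ and $E\in\mathbb R^{L\times L}$,*
$$|d^\top v|\le2|v|_r\,\Xi(d),\qquad |d^\top Ed'|\le4|E|_{2r}\sqrt{\Xi(d)\Xi(d')},\tag{6}$$
$$t\,\Xi(d)\le\tfrac\theta2\|d\|_2^2+t\,(2tL/\theta)^{1/(r-1)}.\tag{7}$$

## 3 Inference for Maximin Effects with Many Groups

Fix $\alpha\in(0,1/2)$ and put $J=\lceil\log_2(8/\alpha)\rceil$. From each sample take $J+2$ disjoint parts: a pilot part and folds $j=0,\dots,J$. Each part has size $n'=\lfloor n/(J+2)\rfloor$ in a source group and $N'=\lfloor N/(J+2)\rfloor$ in the target sample. Put
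$$\tau=\min\{n',N'\}^{-1/2},\qquad \mu=\tau\sqrt{\log\bar p}.$$
Let $\widehat\Sigma^{(l)}_j$ and $\widehat\Sigma^{\mathcal Q}_j$ be the sample second-moment matrices in fold $j$. Let $\widetilde\Sigma^{\mathcal Q}$ be that of the target pilot part.

### 3.1 Estimation of $\Gamma$

On the pilot part of group $l$, compute the Lasso $\widehat b^{(l)}$ with normalized columns and penalty level $6\sigma_l\sqrt{\log\bar p/n'}$. Here $\sigma_l$ is the noise level, and a constant upper bound for it may be used instead. The analysis uses this estimator only through (18).

For $\omega\in\mathbb R^p$, define a direction and a correction by
$$\widehat u_{j,l}(\omega)\in\arg\min_u\Big\{(u^\top\widehat\Sigma^{(l)}_ju)^{1/2}+\mu^{-1}\|\widehat\Sigma^{(l)}_ju-\omega\|_\infty\Big\},\tag{8}$$
$$T_{j,l}(\omega)=\frac1{n'}\widehat u_{j,l}(\omega)^\top(X^{(l)}_j)^\top(Y^{(l)}_j-X^{(l)}_j\widehat b^{(l)}).$$
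With $\omega_k=\widetilde\Sigma^{\mathcal Q}\widehat b^{(k)}$, estimate $\Gamma$ and $a=(x^\top b^{(l)})_{l\le L}$ in fold $j$ by
$$(\widehat\Gamma_j)_{lk}=(\widehat b^{(l)})^\top\widehat\Sigma^{\mathcal Q}_j\widehat b^{(k)}+T_{j,l}(\omega_k)+T_{j,k}(\omega_l),\qquad (\widehat a_j)_l=x^\top\widehat b^{(l)}+T_{j,l}(x).\tag{9}$$
Write $\widehat A_j=\widehat\Gamma_j+\delta I$ and $E_j=\widehat A_j-A$.

### 3.2 Convex confidence sets for the weights

Use fold $0$ to find any $\widehat\gamma\in\Delta^L$ with
$$\max_{\gamma\in\Delta^L}(\widehat\gamma-\gamma)^\top\widehat A_0\widehat\gamma\le\tau^2.\tag{10}$$
While (10) fails, a line search towards the maximizing vertex lowers $\gamma^\top\widehat A_0\gamma$ by at least $\tau^4/(4\|\widehat A_0\|_\infty)$. Hence $8\|\widehat A_0\|_\infty^2\tau^{-4}$ such steps suffice.

Let $\Theta=\{\tau,2\tau,4\tau,\dots\}\cap(0,2]$. For $\theta\in\Theta$, put
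$$r_\theta=2+\max\{0,\log(L\tau/\theta)\},\qquad \rho_\theta(t)=t\,(2tL/\theta)^{1/(r_\theta-1)}.$$
For $1\le j\le J$, compute
$$G_{j,\theta}\in\arg\min_{G\succeq\theta I}|\widehat A_j-G|_{2r_\theta},\qquad t_{j,\theta}=4|\widehat A_j-G_{j,\theta}|_{2r_\theta}+2\tau.\tag{11}$$
Let $\mathcal C_j$ be the set of $\gamma\in\Delta^L$ for which $d=\widehat\gamma-\gamma$ satisfies
$$\tfrac12d^\top G_{j,\theta}d\le d^\top\widehat A_j\widehat\gamma+\rho_\theta(t_{j,\theta})\qquad\text{for all }\theta\in\Theta.\tag{12}$$
This set is convex and contains $\widehat\gamma$.

### 3.3 CI construction for $x^\top\beta^*$

With extrema taken over $1\le i,j\le J$ and $\gamma\in\mathcal C_j$, the interval is
$$\mathrm{CI}_\alpha(x)=\Big[\min\widehat a_i^\top\gamma-\tau\|x\|_2,\ \ \max\widehat a_i^\top\gamma+\tau\|x\|_2\Big].\tag{13}$$

**Algorithm 1.**

1. Compute the pilot estimators and the debiased estimators (9).
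2. Find $\widehat\gamma$ satisfying (10).
3. Solve the $O(J\log n)$ convex problems (11).
4. Solve the $2J^2$ convex problems in (13).

Every optimization problem has size polynomial in $p$ and $L$. Neither $\kappa$ nor the sparsity is an input.

## 4 Theoretical Justification

### 4.1 Properties of the debiased estimators

Fix a constant $C_0\ge4$. We use two conditions.

**(A1)** The $L+1$ samples are independent, and each is i.i.d. Each covariate vector $X$ has a second-moment matrix with eigenvalues in $[1/C_0,C_0]$, and $v^\top X$ has sub-Gaussian norm at most $C_0\|v\|_2$ for all $v$. The errors in group $l$ are $\mathcal N(0,\sigma_l^2)$ and independent of the covariates. Moreover $0<\sigma_l\le C_0$, $\|b^{(l)}\|_2\le C_0$ and $\|b^{(l)}\|_0\le s$, where $s\ge1$.

**(A2)** $s\log\bar p\le c_0\sqrt n$ and $\log\bar p\le c_0N$, for a sufficiently small constant $c_0=c_0(C_0,\alpha)>0$.

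The assumptions of Theorem 4 of Guo (2020), where $p\ge n$, imply both conditions for large $n$.

**Proposition 1.** *Assume (A1) and (A2). Let $\mathcal F$ be generated by the pilot parts and all source covariates. Given $\mathcal F$, the pairs $(E_j,\widehat a_j)$, $0\le j\le J$, are independent. On an event in $\mathcal F$ of probability at least $1-2/\bar p$, the following hold conditionally on $\mathcal F$.*

*(i) For $2\le r\le4+2\log L$, each entry of $E_j$ has $L^r$ norm at most $C\tau\sqrt r$. Each entry of $\widehat a_j-a$ has $L^r$ norm at most $C\|x\|_2\tau\sqrt r$.*

*(ii) For fixed $d\in\mathbb R^L$ and $\gamma\in\Delta^L$, each of the events*
$$\{d^\top E_j\gamma<-\tau\|d\|_1\},\qquad\{\gamma^\top(\widehat a_j-a)>\tau\|x\|_2\},\qquad\{\gamma^\top(\widehat a_j-a)<-\tau\|x\|_2\}$$
*has probability at most $1/2+C/\sqrt N$.*

### 4.2 Statistical inference for maximin effects

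Put $H(x)=\sup\{a^\top d:d^\top Ad\le1\}$. By the Cauchy–Schwarz inequality,
$$H(x)\le\min\Big\{\sqrt{C_0}\,\|x\|_2,\ \|a\|_2/\sqrt{\lambda_{\min}(A)}\Big\}.\tag{14}$$

**Theorem 1.** *Assume (A1) and (A2). For every $\delta\ge0$ and $x\in\mathbb R^p$,*
$$\mathbf P\big(x^\top\beta^*\in\mathrm{CI}_\alpha(x)\big)\ge1-\alpha .$$
*For every $\eta>0$, with probability at least $1-\eta-2/\bar p$, the length of $\mathrm{CI}_\alpha(x)$ is at most*
$$C\Big\{H(x)\,\psi_{n_0}(L,\kappa)+\|x\|_2\sqrt{\frac{\log L}{n_0}}\Big\}\ \le\ C'\|x\|_2\,\psi_{n_0}(L,\kappa),\tag{15}$$
*where $C$ and $C'$ depend only on $C_0$, $\alpha$ and $\eta$.*

The bound of Guo (2020) improves on (3) when all the $|x^\top b^{(l)}|$ are small. Theorem 1 retains this feature. For bounded $L$ and $N\gtrsim n$, (14) and (15) give length $O\{(\max_l|x^\top b^{(l)}|/\kappa+\|x\|_2)/\sqrt n\}$.

### 4.3 Optimality of the length

Suppose now that every group has exactly $n$ observations. Fix $\lambda,\delta\ge0$ with $\lambda+\delta\le1$. In the lower bounds and their proofs, we write $\kappa=\lambda+\delta$ and $\psi=\psi_n(L,\kappa)$.

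Let $\mathcal P$ be the class of laws that satisfy (A1) and $\lambda_{\min}(\Gamma)\ge\lambda$. Let $\mathcal L^*$ be the infimum of all $z$ for which some interval CI satisfies
$$\inf_{\mathcal P}\mathbf P(\beta_1^*\in\mathrm{CI})\ge1-\alpha,\qquad \sup_{\mathcal P}\mathbf P\{\mathrm{length}(\mathrm{CI})\ge z\}<\tfrac12-\alpha .$$

**Theorem 2.** *Let $s\ge4$, $p\ge2L+2$ and $2\le L\le e^n$. For every integer $k\ge1$ there is $c_k=c_k(\alpha)>0$ such that, for every $N$,*
$$\mathcal L^*\ge c_k\,\psi\,\min\Big\{1,\ \frac{(1+R)^{1/4}}{\log^{[k]}\min\{L,\kappa\sqrt n\}}\Big\}.\tag{16}$$
*The bound holds even if all covariate distributions and noise levels are known.*

**Theorem 3.** *Let $s\ge8$, $s\log p\le n$ and $p\ge C(sL)^3$, for a sufficiently large $C=C(\alpha)$. Then, for every $N$,*
$$\mathcal L^*\ge c\min\Big\{\sqrt{\frac{s\log p}{n}},\ \frac{s\log p}{n}\sqrt{\frac L\kappa}\Big\}.\tag{17}$$

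The right side of (17) is of larger order than $\psi$ when $s\log p\gg\sqrt{n\log(e+R)}$. In that range no interval attains (15).

**Corollary 1.** *Assume (A2), $N\gtrsim n$, $s\ge4$ and $p\ge2L+2$. For every fixed $k$,*
$$c_k\,\psi/\log^{[k]}L\ \le\ \mathcal L^*\ \le\ C\psi .$$
*Moreover, $\mathcal L^*\asymp\psi$ in each of the following cases:*

- *$L$ is bounded;*
- *$\kappa\lesssim n^{-1/2}$;*
- *$R\ge\log^{[k]}L$ for some fixed $k$;*
- *$R\lesssim1$, $s\log p\asymp\sqrt n$, and the conditions of Theorem 3 hold.*

The upper bound follows from Theorem 1, since $\psi_n(L,\kappa)$ decreases in $\kappa$. The first two cases follow directly from (16), the third from (16) with $k+1$ in place of $k$, and the fourth from (17).

The main tool for Theorem 2 is the next proposition. Say that a Markov kernel $K$ has *leakage at most $q$* if there is a probability measure $\pi$ with $K(t,\cdot)\ge(1-q)\pi$ for every input $t$. The proposition gives two input distributions that a network of linear size separates, but that look alike after each coordinate passes through $K$.

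**Proposition 2.** *For $k\ge1$ and $\eta\in(0,1)$ there is $C_1$ with the following property. For every $\bar m\ge C_1$ there are an integer $m\in[\bar m/2,\bar m]$, a set $\mathcal T\subset[0,1]$ with $|\mathcal T|\le C_1$, laws $\pi_0,\pi_1$ on $\mathcal T^m$, a number $\chi\in[1/C_1,1]$, and a network*
$$y_j=(W_jy_{j-1}+c_j)_+,\qquad 1\le j\le D,\qquad y_0,y_D\in\mathbb R^m,$$
*such that:*

*(a) $D\le C_1$, the layers have at most $C_1m$ units in total, $\|W_j\|_2\le1$ and $\|c_j\|_2\le\sqrt m$;*

*(b) if $y_0\sim\pi_i$ with $i\in\{0,1\}$, then $\mathbf E\|y_D/\chi-i\mathbf 1\|_2^2\le\eta^2m$;*

*(c) $\mathrm{TV}(\pi_0K^{\otimes m},\pi_1K^{\otimes m})\le\eta$ for every kernel $K$ on $\mathcal T$ with leakage at most $1/\log^{[k]}\bar m$.*

## 5 Conclusion and Discussions

Valid inference for maximin effects needs neither a fixed number of groups nor an eigenvalue condition. The two features affect the attainable length through the single ratio $R$ in (4).

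Two questions remain. Outside the cases listed in Corollary 1, the upper and lower bounds differ by a factor that grows more slowly than every iterated logarithm, and we have not determined whether this factor is needed. Our results also concern rates only. We have not optimized constants or run numerical comparisons, and in small, well-conditioned problems the sampling interval may be shorter.

## A Proofs

### A.1 Proof of Proposition 1

We use two standard facts. Under (A1), a design with $n'\ge Cs\log\bar p$ rows has restricted eigenvalue bounded below with probability at least $1-2e^{-cn'}$ (Rudelson and Zhou, 2013). Given this property, the Lasso with penalty level $z\ge6\sigma_l\sqrt{\log\bar p/n'}$ has $\ell_1$ error $O(sz)$ and $\ell_2$ error $O(\sqrt s\,z)$, except with probability $\bar p^{-3}$ (Bickel et al., 2009, Theorem 7.2).

Write $\xi_l=b^{(l)}-\widehat b^{(l)}$. The column norms are of order $\sqrt{n'}$ by Bernstein's inequality. A union bound therefore gives, with probability at least $1-1/\bar p$,
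$$\max_l\|\xi_l\|_1\le Cs\sqrt{\log\bar p/n},\qquad\max_l\|\xi_l\|_2\le C\sqrt{s\log\bar p/n}.\tag{18}$$
In particular $\|\widehat b^{(l)}\|_2\le C$.

Condition on the pilot estimators. Let $\Sigma^{(l)}$ be the second-moment matrix of group $l$, and put $u=(\Sigma^{(l)})^{-1}\Sigma^{\mathcal Q}\widehat b^{(k)}$, so that $\|u\|_2\le C$. By Bernstein's inequality,
$$\|\omega_k-\Sigma^{\mathcal Q}\widehat b^{(k)}\|_\infty\le C\mu,\qquad\|\widehat\Sigma_j^{(l)}u-\Sigma^{\mathcal Q}\widehat b^{(k)}\|_\infty\le C\mu,\qquad u^\top\widehat\Sigma_j^{(l)}u\le C.$$
These bounds hold for all $j,l,k$, together with their analogues for $u=(\Sigma^{(l)})^{-1}x$, except with probability $1/\bar p$. Comparing with $u$ in (8), we find that $\widehat u_{lk}=\widehat u_{j,l}(\omega_k)$ satisfies
$$\widehat u_{lk}^\top\widehat\Sigma_j^{(l)}\widehat u_{lk}\le C,\qquad\|v_{lk}\|_\infty\le C\mu,\qquad\text{where }v_{lk}=\widehat\Sigma_j^{(l)}\widehat u_{lk}-\Sigma^{\mathcal Q}\widehat b^{(k)}.$$
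All these events belong to $\mathcal F$.

Expanding (9) gives
$$\begin{aligned}(E_j)_{lk}={}&\frac1{n'}\big\{\widehat u_{lk}^\top(X_j^{(l)})^\top\epsilon_j^{(l)}+\widehat u_{kl}^\top(X_j^{(k)})^\top\epsilon_j^{(k)}\big\}+(\widehat b^{(l)})^\top(\widehat\Sigma_j^{\mathcal Q}-\Sigma^{\mathcal Q})\widehat b^{(k)}\\&+\big\{v_{lk}^\top\xi_l+v_{kl}^\top\xi_k-\xi_l^\top\Sigma^{\mathcal Q}\xi_k\big\}.\end{aligned}$$
Given $\mathcal F$, the first term forms a centered Gaussian matrix whose entries have variance at most $C\tau^2$. The second is an independent average of $N'$ centered i.i.d. matrices whose entries have bounded sub-exponential norm. The third is at most $C\tau s\log\bar p/\sqrt n\le\tau/2$ in absolute value, by (18) and (A2).

In the same way, $\widehat a_j-a$ is a centered Gaussian vector with variances at most $C\tau^2\|x\|_2^2$, plus a remainder with entries at most $\tau\|x\|_2/2$. Different folds involve independent errors and independent target observations.

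The second term has $L^r$ norm at most $C(\sqrt{r/N'}+r/N')$. Since $r\lesssim N'$, this proves (i).

The last two claims in (ii) follow from Gaussian symmetry. For the first, take $\|d\|_1=1$. The event implies $Z+\overline W<-\tau/2$, where $Z$ is centered Gaussian and $\overline W$ is an independent average of $N'$ centered i.i.d. variables with bounded third moments. Choose $f$ with bounded third derivative and $1\{z<-1/2\}\le f(z)\le1\{z<0\}$. Replace the summands of $\overline W$, one at a time, by centered Gaussians of equal variance. By Taylor's theorem, $\mathbf Ef((Z+\overline W)/\tau)$ changes by at most $CN'(N'\tau)^{-3}\le C/\sqrt{N'}$. After the replacement it is at most $1/2$. ∎

### A.2 Proof of Theorem 1

We work conditionally on $\mathcal F$, on the event of Proposition 1. Fix a minimizer $\gamma^*$ and put $d_*=\widehat\gamma-\gamma^*$.

**Coverage property.** Suppose that fold $j\ge1$ satisfies $d_*^\top E_j\gamma^*\ge-\tau\|d_*\|_1$. By (5),
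$$d_*^\top\widehat A_jd_*=d_*^\top\widehat A_j\widehat\gamma-d_*^\top\widehat A_j\gamma^*\le d_*^\top\widehat A_j\widehat\gamma+\tau\|d_*\|_1.$$
Fix $\theta\in\Theta$ and use Lemma 1 with $r=r_\theta$. Taking $v$ to be a sign vector in (6) gives $\|d_*\|_1\le2\,\Xi(d_*)$. Hence (6) and (7) yield
$$d_*^\top G_{j,\theta}d_*\le d_*^\top\widehat A_j\widehat\gamma+t_{j,\theta}\,\Xi(d_*)\le d_*^\top\widehat A_j\widehat\gamma+\tfrac\theta2\|d_*\|_2^2+\rho_\theta(t_{j,\theta}).$$
Since $G_{j,\theta}\succeq\theta I$, we obtain (12). Thus $\gamma^*\in\mathcal C_j$.

The interval can therefore miss $a^\top\gamma^*=x^\top\beta^*$ only if one of the three events in Proposition 1(ii), with $(d,\gamma)=(d_*,\gamma^*)$, occurs in all of the folds $1,\dots,J$. The vector $d_*$ is fixed once we also condition on fold $0$. The unconditional probability of missing is thus at most
$$2/\bar p+3\big(1/2+C/\sqrt N\big)^J.$$
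Since $3\cdot2^{-J}\le3\alpha/8$, this is at most $\alpha$ when $c_0$ is small.

**Confidence interval length.** Write $\psi=\psi_{n_0}(L,\kappa)$. Choose $\theta\in\Theta$ with $\theta\le\kappa+\tau<2\theta$. Put $r=r_\theta$ and $\bar A=A+\tau I$, so that $\bar A\succeq\theta I$.

By Proposition 1(i) and the inequalities of Minkowski and Markov, with probability at least $1-\eta$ we have, for all $0\le j\le J$,
$$|E_j|_{2r}\le t,\qquad|E_j\gamma^*|_r\le t,\qquad\|\widehat a_j-a\|_\infty\le C\|x\|_2\tau\sqrt{\log L},\tag{19}$$
where $t=C\tau\sqrt r\ge\tau$. The last bound uses $\|v\|_\infty\le e|v|_{2+\log L}$.

Put $R'=L\tau/\theta$. Then $R'\asymp L/\sqrt{1+n_0\kappa^2}$ and $R'\ge\tau$. For any constant $K\ge1$, $\rho_\theta(Kt)$ has order $\tau R'$ if $R'\le1$, and order $\tau\sqrt{2+\log R'}$ otherwise. In both cases it has order $\psi^2$. Therefore $\tau^2\lesssim\psi^2$, and (7) gives
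$$Kt\,\Xi(d)\le\tfrac\theta2\|d\|_2^2+C_K\psi^2\qquad\text{whenever }\|d\|_1\le2.\tag{20}$$

We first bound the error of $\widehat\gamma$. By (5), (10), (6) and (19),
$$d_*^\top Ad_*\le d_*^\top A\widehat\gamma\le\tau^2-d_*^\top E_0\gamma^*-d_*^\top E_0d_*\le\tau^2+6t\,\Xi(d_*).$$
Applying (6) to $\tau I$ gives $\tau\|d_*\|_2^2\le4t\,\Xi(d_*)$. So $d_*^\top\bar Ad_*\le\tau^2+10t\,\Xi(d_*)$, and (20) implies
$$d_*^\top\bar Ad_*\lesssim\psi^2,\qquad t\,\Xi(d_*)\lesssim\psi^2.\tag{21}$$

Next take $\gamma\in\mathcal C_j$, and write $d=\widehat\gamma-\gamma$ and $G=G_{j,\theta}$. Since $\bar A$ is feasible in (11), we have $|\widehat A_j-G|_{2r}\le2t$. Hence $t_{j,\theta}\le10t$ and $|A-G|_{2r}\le3t$. By (10) and (6),
$$d^\top\widehat A_j\widehat\gamma\le\tau^2+d^\top(E_j-E_0)(\gamma^*+d_*)\le\tau^2+8t\,\Xi(d)+4t\,\Xi(d_*).$$
With (12) and (21), this gives $d^\top Gd\le16t\,\Xi(d)+C\psi^2$. By (20) and $G\succeq\theta I$, both $d^\top Gd$ and $t\,\Xi(d)$ are $O(\psi^2)$. Consequently
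$$d^\top Ad\le d^\top Gd+12t\,\Xi(d)\lesssim\psi^2.$$
Since $\gamma-\gamma^*=d_*-d$, we conclude that
$$|\widehat a_i^\top\gamma-a^\top\gamma^*|\le\|\widehat a_i-a\|_\infty+CH(x)\psi.$$
Together with (19), this proves the first bound in (15).

By (14), the second bound follows from
$$(\log L)^2\lesssim n_0\log\{1+L^2/(1+n_0)\}.$$
If $L^2\le1+n_0$, the right side has order $L^2$. If $\sqrt{1+n_0}<L\le1+n_0$, it is at least $n_0\log2$. If $L>1+n_0$, it is at least $n_0\log L$, and $\log L\le n_0$ by (A2). The inequality holds in each case. ∎

### A.3 A family of models for the lower bounds

From now on, $\eta=(1-2\alpha)/40$.

**Lemma 2.** *Suppose two priors on $\mathcal P$ give data laws within TV distance $\eta$. Suppose $\beta_1^*\le z$ under the first and $\beta_1^*\ge z+\Delta$ under the second, each with probability at least $1-100\eta^2$. Then $\mathcal L^*\ge\Delta$.*

*Proof.* Take an interval with coverage $1-\alpha$ on $\mathcal P$. Its lower endpoint is at most $z$ with probability at least $1-\alpha-100\eta^2$ under the first data law. Its upper endpoint is at least $z+\Delta$ with the same probability under the second. Under the first law, both events hold with probability at least $1-2\alpha-200\eta^2-\eta\ge1/2-\alpha$. ∎

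Divide the groups into *working* groups and $M\ge1$ *reserve* groups. Assign each working group $l$ to a node $i(l)$ of a finite set $V$, using every node. Choose the following:

- a number $\bar\kappa\in[\kappa,1]$ with $\bar\kappa>0$;
- a symmetric matrix $Q$ on $\mathbb R^V$ with eigenvalues in $[1/2,3/2]$;
- a vector $w\in\mathbb R^V$ with $\|w\|_2\le1$;
- a number $h_l\in[-1,1]$ for each working group.

Let $e_1$, $e_2$, $(f_l)_{l\le L}$ and $(f'_i)_{i\in V}$ be distinct coordinate vectors. For working groups put
$$b^{(l)}=\sqrt{\bar\kappa}\,w_{i(l)}e_1+(1+\bar\kappa/M-h_l)e_2+\sqrt{\bar\kappa-\delta}\,f_l+\sqrt{\bar\kappa}\,f'_{i(l)},$$
and for reserve groups put $b^{(l)}=e_2+\sqrt{\bar\kappa-\delta}\,f_l$. The source covariates are $\mathcal N(0,I)$ and the errors are $\mathcal N(0,1)$. The target covariates are centered Gaussian, with covariance $Q$ on the coordinates $f'_i$ and identity elsewhere.

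The vectors are $4$-sparse with norm at most $4$, and $\Gamma\succeq(\bar\kappa-\delta)I\succeq\lambda I$. The model therefore lies in $\mathcal P$.

By strict convexity and symmetry, the optimal reserve weights are equal. Let $\gamma\ge0$ now denote the working weights, and put $S=\sum_l\gamma_l\le1$ and $g_i=\sum_{l:\,i(l)=i}\gamma_l$. The objective in (2) is
$$\bar\kappa(w^\top g)^2+(1+\bar\kappa S/M-h^\top\gamma)^2+\bar\kappa\|\gamma\|_2^2+\bar\kappa(1-S)^2/M+\bar\kappa g^\top Qg.$$
The terms linear in $S$ cancel. Up to a constant, the objective is $F_0+F_1$, where
$$\begin{aligned}F_0(\gamma)&=\bar\kappa\|\gamma\|_2^2+\bar\kappa g^\top Qg-2h^\top\gamma,\\F_1(\gamma)&=\bar\kappa(w^\top g)^2+(\bar\kappa S/M-h^\top\gamma)^2+\bar\kappa S^2/M\ \ge0.\end{aligned}\tag{22}$$
At the minimizer, $\beta_1^*=\sqrt{\bar\kappa}\,w^\top g^*$.

**Lemma 3.** *Let $Q=I$, $|V|=m\le M$, $w=m^{-1/2}\mathbf 1$ and $0<u\le\bar\kappa/m$. If $h=0$, then $\beta_1^*=0$. If one group at each node has $h_l=u$ and the others have $h_l=0$, then $\beta_1^*\ge u\sqrt{m/\bar\kappa}/14$. Both claims remain true if a term between $0$ and $2\bar\kappa\|\gamma\|_2^2$ is added to the objective.*

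*Proof.* If $h=0$, the minimizer is $\gamma=0$. In the second case, put weight $t=u/(7\bar\kappa)$ on each of the $m$ marked groups. This is feasible, and the objective is at most $7\bar\kappa mt^2-2umt=-u^2m/(7\bar\kappa)$. The objective is everywhere at least $-2uS$, so $S^*\ge um/(14\bar\kappa)$. Finally, $\beta_1^*=\sqrt{\bar\kappa/m}\,S^*$. ∎

**Lemma 4.** *Consider $B$ working groups with $h_l=0$, where $\log(1+B)\le n$. Choose one of them uniformly at random and set its $h_l$ equal to $u$. If $0\le u\le\frac\theta2\sqrt{\log(1+B)/n}$ with $\theta\le1$, the law of their data changes by at most $\theta B^{-1/4}$ in TV distance.*

*Proof.* The likelihood ratio for one changed group has second moment $(1-2u^2)^{-n/2}\le e^{2nu^2}$. The mixture likelihood ratio is an average of $B$ independent such ratios. Its variance is at most $\{(1+B)^{\theta^2/2}-1\}/B$. By convexity in $\theta^2$, this is at most $\theta^2B^{-1/2}$. ∎

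### A.4 Proof of Theorem 2

Put $u_0=\sqrt{\log(e+R)/n}$ and $m_*=\min\{L,\kappa/u_0\}$. If $R\le1$, then $n\kappa^2\ge3$ and $\psi^2\asymp L/(n\kappa)\lesssim u_0$. If $R>1$, then $\psi^2\asymp u_0$ and $Lu_0/\kappa\ge R>1$. In both cases
$$\psi^2\asymp\min\{u_0,\ Lu_0^2/\kappa\},\tag{23}$$
and the right side equals $m_*u_0^2/\kappa$ when $\kappa>0$.

Let $C_1$ be given by Proposition 2. We will choose a small $\vartheta>0$ and then a small $\zeta>0$, both depending only on $k$ and $\alpha$. Constants denoted by $C$ below do not depend on $\zeta$.

**The case $\zeta m_*<C_1$.** Use one node, $L-1$ working groups and one reserve group. Put $u=\frac\eta2\sqrt{\log L/n}$ and $\bar\kappa=\max\{\kappa,u\}$. Under the first prior $h=0$. Under the second, one uniformly chosen working group has $h_l=u$. Lemmas 2–4 give
$$(\mathcal L^*)^2\gtrsim\min\{u,\ u^2/\kappa\}.$$
Since $u\gtrsim u_0$ and $m_*$ is bounded, (23) shows that $\mathcal L^*\gtrsim\psi$.

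**The case $\zeta m_*\ge C_1$: the priors.** Apply Proposition 2 with $\bar m=\zeta m_*$. Put $\bar\kappa=\kappa$ and
$$\ell=\log^{[k]}\min\{L,\kappa\sqrt n\},\qquad\nu=\min\{1,(1+R)^{1/4}/\ell\},\qquad u=\zeta\nu u_0,\qquad\Delta=u\sqrt{m/\kappa}.$$
Let $V$ be the set of units of the network, including the inputs. Give each input unit $B=\lfloor L/(4m)\rfloor$ working groups and every other unit one working group.

We have $L/m\ge\max\{1,R\}/\zeta$. For small $\zeta$, it follows that
$$M\ge L/2,\qquad B\ge e+R,\qquad u_0\le\sqrt{\log(1+B)/n}\le1,\qquad mu/\kappa\le\zeta^2,\qquad\Delta^2\le\zeta^3.\tag{24}$$

Write $g_j$ for the part of $g$ in layer $j$. Define $Q$ by
$$g^\top Qg=\|g\|_2^2-4\vartheta\sum_{j=1}^Dg_j^\top W_jg_{j-1}.$$
Its eigenvalues lie in $[1/2,3/2]$ when $\vartheta\le1/8$. Let $w$ equal $\sqrt{\zeta/m}$ on layer $D$ and zero elsewhere. On layer $j\ge1$, set $h=2u\vartheta^jc_j$.

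Only the input layer is random. Draw $y_0$ from $\pi_0$ under the first prior and from $\pi_1$ under the second. At each input unit $i$, independently choose one of its groups uniformly at random and set its $h_l$ equal to $2u\,y_{0,i}$. Set $h_l=0$ for the other groups at that unit. Then $\|h\|_2\le Cu\sqrt m\le C\Delta\le1$, so both priors are supported on $\mathcal P$.

**The data laws are close.** Let $K$ be the kernel from $y_{0,i}$ to the data of the groups at unit $i$. After subtracting the known part of the regression function, this kernel is the same for all $i$.

For densities $(p_t)_{t\in\mathcal T}$ and any density $p_\circ$, we have $\min_tp_t\ge p_\circ-\sum_t(p_\circ-p_t)_+$. So the leakage is at most $\sum_t\mathrm{TV}(p_t,p_\circ)$. By Lemma 4 with $\theta=4\zeta\nu$, the leakage of $K$ is at most
$$4C_1\zeta\nu B^{-1/4}\le1/\ell\le1/\log^{[k]}\bar m.$$
All other data have the same fixed law under both priors. By Proposition 2(c), the two data laws are within TV distance $\eta$.

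**The minimizer of $F_0$ evaluates the network.** Let $\gamma^\circ$ minimize $F_0$ over the nonnegative orthant. Write its node sums as $g_j^\circ=(u/\kappa)\vartheta^jz_j$. Minimizing over one coordinate at a time gives
$$z_j=\big(W_jz_{j-1}+c_j+\vartheta^2W_{j+1}^\top z_{j+1}\big)_+,\qquad1\le j\le D,$$
where the last term is absent for $j=D$.

Now consider an input unit $i$ with chosen group $l$. Its weights, multiplied by $\kappa/u$, minimize
$$\|v\|_2^2+(\mathbf 1^\top v)^2-4y_{0,i}v_l-2q\,\mathbf 1^\top v\qquad\text{over }v\ge0,$$
where $q=2\vartheta^2(W_1^\top z_1)_i$. For $q=0$, the solution puts weight $y_{0,i}$ on $l$ and zero elsewhere. Adding the optimality inequalities for $q$ and for $0$ gives $(z_{0,i}-y_{0,i})^2\le q(z_{0,i}-y_{0,i})$. Therefore
$$\|z_0-y_0\|_2\le2\vartheta^2\|z_1\|_2,\qquad\|z_j-y_j\|_2\le\|z_{j-1}-y_{j-1}\|_2+\vartheta^2\|z_{j+1}\|_2.$$
By Proposition 2(a), $\|y_j\|_2\le(D+1)\sqrt m$. Thus $\varepsilon=\max_j\|z_j-y_j\|_2$ satisfies
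$$\varepsilon\le(D+2)\vartheta^2\{\varepsilon+(D+1)\sqrt m\}.$$
Choosing $\vartheta$ small in terms of $C_1$, we obtain
$$\max_j\|z_j-y_j\|_2\le\chi\sqrt m/20,\qquad\kappa\|g^\circ\|_2^2\le C\Delta^2.\tag{25}$$

**The term $F_1$ has little effect.** By (24) and (25),
$$S^\circ\le\sqrt{|V|}\,\|g^\circ\|_2\le Cmu/\kappa\le1,$$
so $\gamma^\circ$ is feasible. Since $\|\gamma^\circ\|_2\le\|g^\circ\|_2$, we also have
$$\kappa(w^\top g^\circ)^2\le C\zeta\Delta^2,\qquad\kappa(S^\circ)^2/M\le C\Delta^2m/L\le C\zeta\Delta^2,\qquad|h^\top\gamma^\circ|\le C\Delta^2.$$
As $(\kappa S^\circ/M)^2\le\kappa(S^\circ)^2/M$ and $\Delta^2\le\zeta$, it follows that $F_1(\gamma^\circ)\le C\zeta\Delta^2$. Strong convexity of $F_0$, optimality of $\gamma^*$ and $F_1\ge0$ now give
$$\tfrac\kappa2\|g^*-g^\circ\|_2^2\le F_0(\gamma^*)-F_0(\gamma^\circ)\le F_1(\gamma^\circ)\le C\zeta\Delta^2.$$

**Separation.** Put $\Delta'=\sqrt\zeta\,\vartheta^D\chi\Delta$. From $\beta_1^*=\sqrt\kappa\,w^\top g^*$, (25) and the last display,
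$$\Big|\frac{\beta_1^*}{\Delta'}-\frac{\mathbf 1^\top y_D}{\chi m}\Big|\le\frac1{20}+C\sqrt\zeta\le\frac1{10}.$$
By Proposition 2(b) and Markov's inequality, under the prior built from $\pi_i$ we have $|\beta_1^*/\Delta'-i|\le1/5$ with probability at least $1-100\eta^2$. Lemma 2 gives $\mathcal L^*\ge3\Delta'/5$. Finally, (23) and $m\ge\zeta m_*/2$ give $\Delta'\asymp\nu\psi$. This proves (16).

In both cases the two priors share their covariate distributions and noise levels, which proves the last claim of the theorem. ∎

### A.5 Proof of Theorem 3

Put $s'=s-4$, $p'=\lfloor p^{2/3}\rfloor$ and $\rho^2=\log p'/(16n)$. Put
$$u=\frac{s'\rho^2}{1-s'\rho^2}\asymp\frac{s\log p}n,\qquad\bar\kappa=\max\{\kappa,u\},\qquad m=\lfloor\min\{L/2,\bar\kappa/u\}\rfloor.$$
The first prior is a point mass at the model of Lemma 3 with $m$ nodes, one working group per node, and $h=0$.

For the second prior, give each working group its own $s'$ blocks of $p'$ unused coordinates. There are enough coordinates because $p\ge C(sL)^3$. Independently for each working group, let $\xi$ have one entry $\rho$ at a uniformly chosen position in each of its blocks, and zeros elsewhere. Then $\|\xi\|_2^2=u/(1+u)\le1/16$.

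Let $b$ be the regression vector of the group under the first prior. Give $(Y-X^\top b,X)$ the centered Gaussian law with covariance $I+U_\xi$, where $U_\xi=v\xi^\top+\xi v^\top$. Here $v$ is the sum of the coordinate vectors of $Y-X^\top b$ and $X_2$. The eigenvalues of this covariance lie in $[1/2,3/2]$.

The normal equations show that the new regression vector is $b-ue_2+(1+u)\xi$. So the model lies in $\mathcal P$ and has $h_l=u$. Its objective has the additional term $u(1+u)\|\gamma\|_2^2\le2\bar\kappa\|\gamma\|_2^2$. By Lemma 3, the values of $\beta_1^*$ under the two priors differ by at least
$$u\sqrt{m/\bar\kappa}/14\asymp\min\{\sqrt u,\ u\sqrt{L/\kappa}\}.$$

For one observation, the likelihood ratios for $\xi$ and $\xi'$ have inner product
$$\det(I-U_\xi U_{\xi'})^{-1/2}=(1-2\xi^\top\xi')^{-1}\le e^{4\xi^\top\xi'}.$$
By independence across observations, blocks and groups, the chi-square divergence between the data laws is at most
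$$\Big(1+\frac{e^{4n\rho^2}-1}{p'}\Big)^{ms'}-1\le\exp\big(Ls/\sqrt{p'}\big)-1\le\eta^2$$
when $C$ is large. Lemma 2 completes the proof. ∎

## B Additional Proofs

### B.1 Proof of Lemma 1

Interpolation between $\ell_1$ and $\ell_2$ gives
$$\|d\|_{r/(r-1)}\le\|d\|_1^{1-2/r}\|d\|_2^{2/r}\le2\|d\|_2^{2/r}.$$
The first bound in (6) follows from Hölder's inequality. For the second, apply Hölder's inequality with exponent $2r$ to the entries of $E$ and $d\,d'^\top$, and use the same interpolation with $2r$ in place of $r$.

For (7), note that $\frac\theta2\|d\|_2^2=\theta\,\Xi(d)^r/(2L)$. If $t\,\Xi(d)$ exceeds this quantity, then $\Xi(d)^{r-1}<2tL/\theta$. ∎

### B.2 One layer of the code

In the rest of the paper, $\eta\in(0,1)$ is arbitrary. The following properties of leakage follow from its definition.

- Composing with another kernel, on either side, does not increase leakage.
- The leakage of a product of kernels is at most the sum of their leakages.
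- The leakage of a mixture of kernels is at most their average leakage.
- Any two output laws are within TV distance equal to the leakage bound.

A *$C$-network on $\mathbb R^m$* is a map $\mathbb R^m\to\mathbb R^m$ composed of at most $C$ maps between spaces of dimension at most $Cm$. Each of these maps is either the coordinatewise positive part or an affine map $y\mapsto Wy+c$ with $\|W\|_2\le C$ and $\|c\|_2\le C\sqrt m$. Its Lipschitz constant is bounded in terms of $C$. Parallel copies of a $C$-network again form a $C$-network.

An *$(\eta,C)$-code of length $m$* consists of a random map $\mathcal E:[0,1]^m\to[0,1]^m$ and a $C$-network $\Phi$ such that
$$\mathbf E\|\Phi(\mathcal E(t))-t\|_2^2\le\eta^2m\qquad\text{for every }t.$$

**Lemma 5.** *For each $\eta$ there is $C$ such that, for every power of two $m$, there is an $(\eta,C)$-code of length $m$ with the following property. For each set $S$ of at most $\sqrt m$ coordinates, the kernel $t\mapsto\mathcal E(t)_S$ has leakage at most $Cm\,e^{-\sqrt m/C}$.*

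*Proof.* **A lattice distribution.** Let $f_0(z)=(z-\sin z)/z^3$ and $f(z)=c\,f_0(z/3)^3$, where $c$ makes $f$ a probability density on $\mathbb R$. The function $f$ is entire and even. On the real line it is positive and of order $(1+|z|)^{-6}$. For complex $z$,
$$|f(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-6}\le C'e^{|\operatorname{Im}z|}f(\operatorname{Re}z).\tag{26}$$
We use the Poisson summation formula
$$\sum_{j\in\mathbb Z}F(z_0+j)=\sum_{\nu\in\mathbb Z}e^{2\pi\mathrm i\nu z_0}\int F(z)e^{-2\pi\mathrm i\nu z}\,dz.$$
For $F(z)=f(z)$ and $F(z)=zf(z)$, the integrals with $\nu\ne0$ vanish. To see this, move the line of integration to $\operatorname{Im}z=-y\operatorname{sign}(\nu)$, apply (26), and let $y\to\infty$. Hence, for $t\in[0,1]$,
$$\mathbf P(v=t/2+j)=f(t/2+j),\qquad j\in\mathbb Z,$$
defines a probability law $P_t$ with mean zero. Its fourth moment is bounded uniformly in $t$.

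Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and take $F(z)=f(z)\varphi_\sigma(y-z)$. Move the line of integration to $\operatorname{Im}z=-2\pi\nu\sigma^2$. By (26), the integral with index $\nu$ has modulus at most
$$C\exp\{-2\pi^2\nu^2\sigma^2+2\pi|\nu|\sigma^2\}\,(f*\varphi_\sigma)(y).$$
Summing over $\nu\ne0$ gives, for $\sigma\ge1$ and all $t$ and $y$,
$$(P_t*\varphi_\sigma)(y)\ge(1-Ce^{-\sigma^2})_+\,(f*\varphi_\sigma)(y).\tag{27}$$
If we take $C\ge e$, this holds trivially for $\sigma<1$ as well.

**The code.** Let $H$ be the symmetric orthogonal Hadamard matrix of order $m$, with entries $\pm m^{-1/2}$. Let $T$ be a large integer. Given $t$, draw independent $v_i\sim P_{t_i}$ and $Z\sim\mathcal N(0,I)$. Put $U=H(v+Z/T)$, and let $\bar U$ be $U$ with its entries clipped to $[-T,T]$. Define
$$\mathcal E(t)=\tfrac12\mathbf 1+\frac{\bar U}{2T},\qquad\Phi(y)=\Lambda\big(TH(2y-\mathbf 1)\big),$$
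where $\Lambda(z)=2\operatorname{dist}(z,\mathbb Z)\,1\{|z|\le T\}$ acts coordinatewise.

The function $\Lambda$ is $2$-Lipschitz and is a linear combination of $4T+1$ shifted positive parts. So $\Phi$ is a $C$-network, with $C$ depending only on $T$. Since $H^2=I$,
$$\|\Phi(\mathcal E(t))-t\|_2\le2\|\bar U-U\|_2+2\|Z\|_2/T+\|\Lambda(v)-t\|_2.$$
The $v_i$ are independent and centered with bounded fourth moments, so $\mathbf EU_j^4$ is bounded by an absolute constant. Thus $\mathbf E(\bar U_j-U_j)^2\le\mathbf EU_j^4/T^2=O(T^{-2})$. Also $\Lambda(v_i)=t_i$ unless $|v_i|>T$, which has probability $O(T^{-4})$. Each of the three terms therefore has second moment $O(m/T^2)$. Choose $T$ so that the code has accuracy $\eta$.

**Leakage.** Let $1\le|S|\le\sqrt m$. The vector $U_S$ is $\sum_iv_iH_{S,i}$ plus independent $\mathcal N(0,T^{-2}I)$ noise. Fix a point, and consider the conditional density of $U_S$ at that point given $v$. As a function of one $v_i$, it is a positive multiple of $\varphi_\sigma(y-v_i)$ for some $y$, where
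$$\sigma=\frac1{T\|H_{S,i}\|_2}\ge\frac{m^{1/4}}T.$$
Apply (27) successively to $v_1,\dots,v_m$. The density of $U_S$ is then at least $1-Cm\,e^{-\sqrt m/T^2}$ times the density obtained when every $v_i$ has density $f$. The latter does not depend on $t$. Since $\mathcal E(t)_S$ is a function of $U_S$, the claim follows. ∎

### B.3 Iterating the code

**Lemma 6.** *For each $k\ge1$ and $\eta$ there is $C$ with the following property. Let $C\le m_1\le\dots\le m_k$ be powers of two with $m_{j+1}\le\exp(m_j^{1/3})$, and put $m=m_1\cdots m_k$. There is an $(\eta,C)$-code of length $m$ such that, for every kernel $K$ on $[0,1]$ with leakage at most $1/m_1$, encoding followed by $K^{\otimes m}$ has leakage at most $\exp(-m_k^{1/3})$.*

*Proof.* We use induction on $k$. Take an outer code of length $m_k$ and accuracy $\eta/2$ from Lemma 5. Let $C'\ge1$, depending only on $\eta$, bound the Lipschitz constant of its decoder. For $k>1$, take an inner code of length $m'=m_1\cdots m_{k-1}$ and accuracy $\eta/(2C')$ from the induction hypothesis. For $k=1$, let $m'=1$ and let the inner code be the identity.

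Arrange the input in an $m_k\times m'$ array. Apply the outer encoder independently to each column, and then the inner encoder independently to each row. Decode in the reverse order. By Minkowski's inequality the result has accuracy $\eta$, and its network constant depends only on $k$ and $\eta$.

On each row, the inner encoder followed by $K^{\otimes m'}$ has leakage at most $1/m_k$. This holds by assumption if $k=1$, and because $\exp(-m_{k-1}^{1/3})\le1/m_k$ otherwise.

The output can therefore be generated as follows. Select each row independently with probability $1/m_k$, and let $S$ be the set of selected rows. For rows outside $S$, draw the output from a fixed law. For rows in $S$, apply a kernel to the corresponding row of the outer encoding.

Since $\mathbf Ee^{|S|}\le e^{e-1}<6$, we have $\mathbf P(|S|>\sqrt{m_k})\le6e^{-\sqrt{m_k}}$. For any other value of $S$, apply Lemma 5 to each of the $m'\le m_k^{k-1}$ columns. The total leakage is at most
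$$6e^{-\sqrt{m_k}}+C''m_k^{k}\,e^{-\sqrt{m_k}/C''},$$
where $C''$ depends only on $\eta$. This is at most $\exp(-m_k^{1/3})$ once $m_k$ exceeds a constant depending on $k$ and $\eta$. ∎

### B.4 Proof of Proposition 2

Let $m_{k+1}$ be the least power of two that is at least $(\log\bar m)^4$. For $j=k,\dots,1$, let $m_j$ be the least power of two that is at least $(\log m_{j+1})^4$. When $\bar m$ is large, these numbers satisfy the conditions of Lemma 6 with $k+1$ levels and accuracy $\eta/2$. Moreover $m_1\asymp(\log^{[k+1]}\bar m)^4$, so for large $\bar m$,
$$m_1\le\log^{[k]}\bar m,\qquad m'=m_1\cdots m_{k+1}\le\bar m.$$
Use $\lfloor\bar m/m'\rfloor$ independent copies of the code from Lemma 6. Their total length $m$ lies in $[\bar m/2,\bar m]$.

Round each coordinate of the encoding to a uniform grid $\mathcal T\subset[0,1]$. The Lipschitz constant of the decoder is bounded, so a grid of bounded size changes the decoded vector by at most $\eta\sqrt m/2$. Let $\pi_i$ be the law of the rounded encoding of $i\mathbf 1$.

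Let $K$ be a kernel as in (c). Rounding followed by $K$ is a kernel on $[0,1]$ with leakage at most $1/m_1$. By Lemma 6, summed over the copies,
$$\mathrm{TV}(\pi_0K^{\otimes m},\pi_1K^{\otimes m})\le\bar m\exp\{-(\log\bar m)^{4/3}\}\le\eta$$
for large $\bar m$. This proves (c).

Finally, append a positive part to the decoder. This does not increase its distance from $i\mathbf 1$. Merge consecutive affine maps, and insert identity maps where needed, so that every layer has the form $y_j=(W_jy_{j-1}+c_j)_+$. We then have $\|W_j\|_2\le C$ and $\|c_j\|_2\le C\sqrt m$ for a constant $C\ge1$. Divide layer $j$ by $C^j$. By positive homogeneity, this gives (a), and gives (b) with $\chi=C^{-D}$. ∎
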